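# Quantum Motif Clustering Beyond the Grover Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a quantum algorithm for motif clustering that is polynomially faster than Grover search over candidate motif instances. For an $n$-vertex graph of maximum degree $d$ and a motif of size $s$, existing quantum sparsification methods yield run-time $\tilde O(nd^{(s-1)/2})$. We obtain $\tilde O(nd^{(s-1)/2-\gamma s})$ for every motif of size $s\ge s_0$, where $\gamma>0$ and $s_0$ are absolute constants. The motif may be directed and may have any number of anchor nodes, and the output can be used with either the ordinary or the normalized Laplacian. As a by-product, $s$-cliques can be detected in quantum time $\tilde O(n^{(1/2-\gamma)s})$. The algorithm uses quantum-writable random access memory, and its constants are far from practical.

## 1 Introduction

Communities in a network are often held together by small recurring patterns rather than by single edges. Benson, Gleich and Leskovec [BGL16] turned this observation into a clustering method. Given a pattern, called a *motif*, they form a weighted *motif graph* that records how often two vertices take part in a common occurrence of the pattern. They then apply spectral clustering to that graph. The expensive step is finding the occurrences: there are $nd^{s-1}$ candidates for a motif of size $s$ in a graph of maximum degree $d$.

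Cade, Labib and Niesen [CLN23] accelerated this step with Grover search and quantum counting. Quantum sparsification [AdW22, LGJY25] lets one retrieve only $\tilde O(n)$ important candidates, in time $\tilde O(nd^{(s-1)/2})$. Unstructured search cannot retrieve that many items any faster, so further progress has to use the structure of the problem.

In this paper we use the fact that a motif constrains vertices only in pairs. We group the candidates into *cells*, and count the occurrences in a cell exactly, in time polynomially smaller than the square root of its size. The count relies on auxiliary tables that are expensive to build. However, each table is independent of one of the variables being searched over, so a nested Grover search can reuse it many times. This lowers the coefficient of $s$ in the exponent below $1/2$ for all sufficiently large motifs.

**Organisation.** Section 2 fixes notation and the model. Section 3 recalls motif clustering and earlier work, and Section 4 states our results. Section 5 develops the classical counting subroutine, and Section 6 builds the quantum algorithm from it. Section 7 records what the output guarantees for clustering.

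## 2 Preliminaries

### 2.1 Notation

The input is an unweighted, possibly directed graph $G=(V,E)$ with $n$ vertices. Neighbours, connectivity and the maximum degree $d\ge1$ refer to the underlying undirected graph. The motif size $s$, the number of clusters $k$ and the accuracy $\epsilon\in(0,1/2)$ are constants, and $\tilde O$ hides factors polylogarithmic in $n$.

We write $e_u$ for the indicator vector of a vertex $u$. For finitely supported functions on $\mathbb Z^t$, we write $(x*y)(c)=\sum_{a+b=c}x(a)y(b)$ and $\langle x,y\rangle=\sum_c x(c)y(c)$.

### 2.2 Query and time complexity

We are given adjacency lists, including edge directions. In time $\tilde O(nd)$ we sort them and store them in QRAM, that is, classically written memory that can be read in superposition. Adjacency can then be tested in time $\tilde O(1)$. Run-time counts all gates, queries and memory operations.

Our main theorem also uses the *random access gate* of Ambainis [Amb07], which swaps a qubit with a memory qubit whose address is in superposition. With this gate, a deterministic RAM computation can be run coherently, and uncomputed, with polylogarithmic overhead. The gate is standard in time-efficient quantum algorithms, but it is a stronger assumption than the QRAM of [CLN23, AdW22].

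## 3 Motif clustering

### 3.1 Graph motifs

A motif $M=(V_M,E_M,V_A)$ is a connected graph on $s\ge3$ vertices with a set $V_A\subseteq V_M$ of at least two anchor nodes. As in [CLN23], we consider structural (induced) occurrences.

For distinct $w,w'\in V_M$, let $\chi_{ww'}(u,u')=1$ if $u\ne u'$ and the edges between $u,u'$ match those between $w,w'$. Let it be $0$ otherwise. A map $\phi:V_M\to V$ is a *motif assignment* if
$$\chi(\phi):=\prod_{\{w,w'\}\subseteq V_M}\chi_{ww'}(\phi(w),\phi(w'))=1.$$
Assignments with the same image and the same set of anchor images form one *instance*. Each instance consists of $\sigma_M$ assignments, where $\sigma_M$ is the number of automorphisms of $M$ that preserve $V_A$ [CLN23, Appendix A]. We write $\mathcal M$ for the number of instances.

### 3.2 The motif graph

In the motif graph $\mathcal G$, the weight of $\{u,u'\}$ is the number of instances that have both vertices as anchors. Let $\mathcal L$ be its Laplacian. An *$\epsilon$-sparsifier* of $\mathcal G$ is a reweighted subgraph with $\tilde O(n)$ edges whose Laplacian satisfies
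$$(1-\epsilon)\mathcal L\preceq\tilde{\mathcal L}\preceq(1+\epsilon)\mathcal L. \tag{1}$$

*Approximate motif clustering* means spectral $k$-means clustering on a graph that satisfies (1), which is the guarantee used in [CLN23]. On a sparsifier this takes time $\tilde O(n+T_{k\text{-means}})$ [ST14, AdW22], where the last term is the cost of the $k$-means step.

### 3.3 Previous work

Theorems 1–3 of [CLN23] give the first three run-times in Table 1 below. One can also apply the sparsification algorithm of Apers and de Wolf [AdW22], or its hypergraph version [LGJY25], directly to the list of $nd^{s-1}$ candidates. This takes time $\tilde O(nd^{(s-1)/2})$, and we regard it as the bound to beat. Jiang and Peng [JP26] give further bounds for triangles, based on triangle listing.

Cliques in dense graphs show where the difficulty lies. Quantum algorithms can detect an $s$-clique with fewer than $n^2$ queries (see [NW26]), but those bounds do not count the remaining operations. The classical algorithm of Nešetřil and Poljak [NP85] has exponent $\omega s/3+O(1)$, where $2\le\omega\le9/4$ [Ope26a]. A refutation of the associated classical clique hypothesis has been announced (it is cited in arXiv:2612.26260), which we have not been able to consult. We know of no earlier algorithm, in either memory model, with run-time $n^{cs}$ for a constant $c<1/2$.

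## 4 Results

### 4.1 Algorithms and their run-times

Throughout we use the constants
$$h=2^{16},\qquad m=h^2,\qquad K=m+3,\qquad s_0=1000K,\qquad \gamma=\frac{2^{-m-6}}{200K},$$
which we have not optimized. Put $\mu=\min\{n,\mathcal M+1\}$. The algorithms do not need to know $\mu$.

**Theorem 1 (Motif clustering below the Grover exponent).** *For every motif of size $s\ge s_0$, there is a quantum algorithm that, with probability at least $2/3$, outputs an $\epsilon$-sparsifier of the motif graph in time*
$$\tilde O\big(nd+\sqrt{n\mu}\;d^{\frac{s-1}{2}-\gamma s}\big).$$
*In particular, approximate motif clustering takes time*
$$\tilde O\big(nd^{\frac{s-1}{2}-\gamma s}+T_{k\text{-means}}\big).$$

The search routine behind this theorem also gives the following.

**Corollary 2 (Clique detection).** *For $s\ge s_0$, a bounded-error quantum algorithm decides whether an $n$-vertex graph contains an $s$-clique in time $\tilde O(n^{(1/2-\gamma)s})$.*

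For $s<s_0$ we do not improve the exponent $(s-1)/2$. We include the next bound for completeness. It is essentially a consequence of the method of [AdW22].

**Proposition 3 (Motifs of any size).** *For every $s\ge3$, an $\epsilon$-sparsifier can be computed with probability at least $2/3$ in time $\tilde O(nd+\sqrt{n\mu}\,d^{(s-1)/2})$, without random access gates.*

**Summary.** Table 1 compares the bounds. Since $l\ge1$ and $d\le n$, Theorem 1 improves both approximate algorithms of [CLN23], as well as direct sparsification, by a factor of at least $d^{\gamma s}$. For $\mathcal M\ge1$, it improves the search term of the exact algorithm by at least the same factor.

| Algorithm | Run-time, up to $\tilde O$ and $T_{k\text{-means}}$ |
|---|---|
| Grover search, exact motif graph [CLN23] | $nd+\sqrt{nd^{s-1}\mathcal M}$ |
| Counting and classical clustering [CLN23] | $nd^{l+s/2-1}$ |
| Counting and quantum clustering [CLN23] | $n^{3/2}d^{s/2-1}$ |
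| Direct sparsification, using [AdW22, LGJY25] | $nd^{(s-1)/2}$ |
| **Theorem 1**, for $s\ge s_0$ | $nd+\sqrt{n\mu}\,d^{(s-1)/2-\gamma s}$ |

*Table 1: Run-times for motif clustering. Here $l$ is the largest distance between anchor nodes.*

### 4.2 Sources of the techniques

The identity in Section 5 adds cross terms so that a sum factorizes, and then handles those terms by regrouping the factors. This step was inspired by the decomposition of the identity matrix in the hyperclique algorithm of Alman, Li, Pant, Pratt and Williams [ALPPW26], who point out a related ingredient in [Ope26b].

Our use of lattice points on a sphere goes back to Behrend [Beh46], and is close to the induced matchings of Alon, Moitra and Sudakov [AMS12]. Tables that each omit one input come from number-on-the-forehead communication [BGKL03]. Building a table inside a Grover search is an idea of Buhrman et al. [BDH+05]. Section 6.4 combines the quantum sampling of [AdW22] with the gradual removal of a regularizer from [LMP13].

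## 5 A classical subroutine for counting with tables

Our goal is to evaluate a sum of $g^3$ terms in time $\tilde O(g^{23/16})$, which is below the $g^{3/2}$ cost of searching the terms. We first choose a convenient index set.

**Lemma 4.** *For every sufficiently large $t$, there is a set $B\subseteq\{0,\dots,31\}^t$ of size $g=24^t$ such that*
$$\langle b-b',b\rangle\ge t/32\qquad\text{for all distinct }b,b'\in B.$$
*It can be constructed in time $O(g^3)$.*

*Proof.* The number of $e\in\mathbb Z^t$ with $\|e\|^2\le t/16$ is at most
$$32^{t/16}\Big(\sum_{i\in\mathbb Z}32^{-i^2}\Big)^t\le1.32^t.$$
Some sphere about the origin contains at least $32^t/(961t+1)$ points of the cube. Greedily select points of this sphere at pairwise squared distance greater than $t/16$. Since $32/1.32>24$, we obtain $24^t$ points when $t$ is large. This uses at most $32^t\cdot24^t$ distance computations. Finally, points of equal norm satisfy $\langle b-b',b\rangle=\|b-b'\|^2/2$. ∎

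For the rest of this section, $g\le n^{O(1)}$ and all input functions take $O(\log n)$-bit integer values.

**Lemma 5 (Telescoping identity).** *Let $A\subseteq\{0,\dots,62\}^t$, let $T:A\times B\to\mathbb Z$, and let $y_1,\dots,y_h:B\to\mathbb Z$. There are functions $H_1,\dots,H_h$ on $A+B$ such that, for every $x:A\to\mathbb Z$,*
$$\sum_{a\in A,\,b\in B}T(a,b)\,x(a)\prod_{i=1}^h y_i(b)=\sum_{j=1}^h\langle H_j,\;x*y_j\rangle. \tag{2}$$
*Each $H_j$ has $O(\log n)$-bit values. It can be computed in time $\tilde O(|A|g^2)$ from $T$ and $(y_i)_{i\ne j}$ alone.*

*Proof.* Put $Y_j=\prod_{i\ge j}y_i$, with $Y_{h+1}=1$. Starting from $T_1=T$, define
$$H_j(c)=\sum_{a+b=c}T_j(a,b)\,Y_{j+1}(b),$$
$$T_{j+1}(a',b)=-\sum_{\substack{b'\in B\setminus\{b\}\\ a'+b'-b\in A}}T_j(a'+b'-b,\,b)\,y_j(b')\qquad(a'\in A,\ b\in B).$$
The function $T_j$ uses only $T$ and $y_1,\dots,y_{j-1}$, so $H_j$ does not use $y_j$. The bounds on time and bit length hold because $h$ is constant.

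Let $\Sigma_j=\sum_{a,b}T_j(a,b)x(a)Y_j(b)$. We have
$$\langle H_j,x*y_j\rangle=\sum_{a+b=a'+b'}T_j(a,b)\,Y_{j+1}(b)\,x(a')\,y_j(b').$$
The terms with $b'=b$ sum to $\Sigma_j$, and the remaining terms sum to $-\Sigma_{j+1}$. The right side of (2) is therefore $\Sigma_1-\Sigma_{h+1}$. Since $\Sigma_1$ is the left side, it remains to show that $T_{h+1}=0$.

Suppose $T_{j+1}(a',b)\ne0$. Then $T_j(a,b)\ne0$ for some $a=a'+b'-b$ with $b'\ne b$, and Lemma 4 gives
$$\langle a',b\rangle=\langle a,b\rangle+\langle b-b',b\rangle\ge\langle a,b\rangle+t/32.$$
All inner products on $A\times B$ are nonnegative. By induction, $T_{h+1}$ is supported on pairs with inner product at least $ht/32=2048t$. No such pair exists, because these inner products are at most $62\cdot31t=1922t$. ∎

Applying the identity twice handles a sum over three indices.

**Lemma 6 (Counting with tables).** *Let $T:B^3\to\mathbb Z$, and let $y_j,z_j:B\to\mathbb Z$ for $1\le j\le m$. There are tables $H_1,\dots,H_m$ with the following properties.*

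1. *Table $H_j$ can be computed in time $\tilde O(g^4)$ from $T$ and $(y_i,z_i)_{i\ne j}$ alone.*
2. *Given the tables, all $y_j,z_j$, and any $x:B\to\mathbb Z$, the sum*
$$\sum_{a,b,c\in B}T(a,b,c)\,x(a)\prod_{j=1}^m y_j(b)\,z_j(c) \tag{3}$$
*can be computed in time $\tilde O(g^{23/16})$.*

*Proof.* Index the $m=h^2$ pairs of functions by $(i,j)\in\{1,\dots,h\}^2$, and put $\hat y_i=\prod_j y_{ij}$. For each $c$, apply Lemma 5 with $A=B$ to $T(\cdot,\cdot,c)$ and $\hat y_1,\dots,\hat y_h$. This rewrites (3) as
$$\sum_i\ \sum_{e\in B+B,\;c\in B}H'_i(e,c)\,(x*\hat y_i)(e)\prod_{i',j}z_{i'j}(c),$$
where $H'_i$ does not use $\hat y_i$. Set
$$T^{(i)}(e,c)=H'_i(e,c)\prod_{i'\ne i}\prod_j z_{i'j}(c).$$
This function uses no pair whose first index is $i$.

Now apply Lemma 5 with $A=B+B$ to $T^{(i)}$ and $z_{i1},\dots,z_{ih}$. The sum (3) becomes
$$\sum_{i,j}\langle H_{ij},\;x*\hat y_i*z_{ij}\rangle,$$
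where $H_{ij}$ uses neither $y_{ij}$ nor $z_{ij}$. We store $H_{ij}$ as an array on $\{0,\dots,93\}^t$. Computing it takes time $\tilde O(g^4+63^tg^2+94^t)=\tilde O(g^4)$.

To evaluate a convolution, read its indices as integers in base $94$. No carries occur, so the convolution is a product of integer polynomials and has degree less than $94^t$. Fast multiplication takes time $\tilde O(94^t)$, and $94<24^{23/16}$. ∎

## 6 Quantum motif clustering

### 6.1 Preliminaries

We use the following known results.

* **Grover search** [BBHT98]. Suppose a bounded-error procedure with run-time $R$ tests whether one of $N\le n^{O(1)}$ items is marked. We can find a marked item, or report that none exists, in time $\tilde O(\sqrt N R)$. We can list all $q$ marked items in time $\tilde O(\sqrt{N(q+1)}R)$. By repetition, the error can be made any inverse polynomial in $n$, so searches can be nested to constant depth.
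* **Random strings** [AdW22, Claim 1]. A quantum algorithm with run-time $R$ that queries a uniformly random string can be simulated without the string in time $\tilde O(R)$, with the same output distribution.
* **Classical sparsification** [SS11]. Consider a graph with $q$ edges and polynomially bounded weight ratio. In time $\tilde O(n+q)$, and with failure probability $O(1/n)$, we can compute a sparsifier of any constant accuracy. If the graph is connected, we can also compute vectors $\xi_u\in\mathbb R^{O(\log n)}$ such that each $\|\xi_u-\xi_{u'}\|^2$ is within a factor $2$ of the effective resistance between $u$ and $u'$.
* **Matrix concentration** (a special case of [Tro12, Theorem 1.4]). Let $X_i$ be independent positive semidefinite $n\times n$ matrices with $\|X_i\|\le\beta$ and $\sum_i\mathbb EX_i\preceq\mathrm{Id}$. For $0<\delta\le1$,
$$\Pr\Big[\big\|\textstyle\sum_i(X_i-\mathbb EX_i)\big\|>\delta\Big]\le2n\,e^{-\delta^2/(3\beta)}.$$

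### 6.2 Nested search with tables

Define $r_j=g^{2^{j+2}}$ and $P_j=r_1\cdots r_j$ for $1\le j\le m$, with $P_0=1$. Then $P_j=g^{2^{j+3}-8}$, so
$$P_{j-1}\,g^4=\sqrt{P_j}. \tag{4}$$
With these ranges, the tables of Lemma 6 add only polylogarithmic overhead to a search.

**Lemma 7 (Nested search).** *Let $|U_j|\le r_j$ for $1\le j\le m$. For $u\in U_1\times\dots\times U_m$, suppose that each table $H_j(u)$ can be computed in time $\tilde O(g^4)$ from $(u_i)_{i\ne j}$. Suppose also that a predicate $f(u)$ can be computed in time $R\ge1$, given $u$ and random access to $H_1(u),\dots,H_m(u)$. Then we can find $u$ with $f(u)=1$, or report that none exists, in quantum time $\tilde O(\sqrt{P_m}\,R)$.*

*Proof.* We define procedures $\mathsf{Search}_j$ for $0\le j\le m$. Procedure $\mathsf{Search}_j$ receives $u_{j+1},\dots,u_m$. For every $i>j$, it has random access to $H_i$ for all values of $(u_1,\dots,u_{i-1})$, with the coordinates after $i$ fixed as given. It decides whether some choice of $u_1,\dots,u_j$ satisfies $f$.

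Procedure $\mathsf{Search}_0$ evaluates $f$. For $j\ge1$, procedure $\mathsf{Search}_j$ does the following.

1. Compute $H_j$ for all values of $(u_1,\dots,u_{j-1})$. This does not require $u_j$.
2. Run Grover search over $u_j$, using $\mathsf{Search}_{j-1}$ as the test.
3. Uncompute the tables from step 1.

By (4), the run-times satisfy $R_0=R$ and
$$R_j=\tilde O\big(\sqrt{P_j}+\sqrt{r_j}\,R_{j-1}\big).$$
Since $m$ is constant, induction gives $R_j=\tilde O(\sqrt{P_j}R)$. We recover a solution by finding $u_m,u_{m-1},\dots,u_1$ in turn. ∎

### 6.3 Partitioning the motif neighbourhood

Pad the neighbour list of every vertex $u$ to a list $\Gamma(u)$ of exactly $d$ distinct vertices. A *placement* of a rooted tree is a map $\phi$ from its vertices to $V$ such that $\phi(w)\in\Gamma(\phi(w'))$ whenever $w$ is a child of $w'$. A rooted spanning tree of $M$ has exactly $d^{s-1}$ placements for each image of the root. Every motif assignment is a placement.

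A *weighting* $\psi$ consists of functions $\psi_w:V\to\mathbb Z$, for $w\in V_M$, with $O(\log n)$-bit values. The weighted count of a set $C$ of placements is
$$\psi(C)=\sum_{\phi\in C}\chi(\phi)\prod_{w\in V_M}\psi_w(\phi(w)).$$

A *cell system of cost $Q$* partitions the placements of a spanning tree into cells. Each cell has a fixed root image and a name of $O(\log n)$ bits. We require two operations.

* **Listing.** Given the name of a cell, list its placements in time $\tilde O(Q)$.
* **Searching.** We are given a root image $v$, $O(\log n)$ stored weightings, and a rule that decides in time $\tilde O(1)$ whether a cell is marked, from its name and its weighted counts. In quantum time $\tilde O(Q)$, find a marked cell with root image $v$, or report that none exists.

Taking single placements as cells gives cost $d^{(s-1)/2}$, by Grover search. The next lemma improves on this.

**Lemma 8 (Cell system).** *Every motif of size $s\ge s_0$ has a cell system of cost $Q=d^{(s-1)/2-\gamma s}$.*

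*Proof.* We distinguish two kinds of placement. Some have $K$ parts that can be changed independently in many ways, and for these we use Lemmas 6 and 7. The others are nearly determined by a few vertices, which allows a direct count.

Put $D=d^{s/(200K)}$, and let $g$ be the largest power of $24$ with $g^{2^{m+2}}\le D$. If $g$ is too small for Lemma 4, then $d=O(1)$ and single placements suffice. Otherwise, set $r_{m+1}=r_{m+2}=r_{m+3}=g$. We then have
$$r_j\le D\quad(1\le j\le K),\qquad g^{1/16}=\Omega(d^{\gamma s}). \tag{5}$$

**Splitting the tree.** Root a spanning tree of $M$ arbitrarily, and let $\rho$ be a deepest vertex with at least $s/5$ proper descendants. Each child subtree of $\rho$ has fewer than $s/5+1$ vertices. Hence some union $S$ of these subtrees satisfies
$$s/5\le|S|<2s/5+1.$$
Re-root the tree at $\rho$, and put $S'=V_M\setminus(S\cup\{\rho\})$.

Fix the root image $v$. Let $\mathcal P$ and $\mathcal P'$ be the sets of placements of $S\cup\{\rho\}$ and $S'\cup\{\rho\}$ with this root image. Full placements are exactly the pairs $(\phi,\phi')\in\mathcal P\times\mathcal P'$. Since $|\mathcal P|=d^{|S|}\le Q$, we can list and preprocess $\mathcal P$ at the start of each operation.

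**Flexible and rigid placements.** For $\phi\in\mathcal P$ and $I\subseteq S$, let $N_\phi(I)$ be the number of placements in $\mathcal P$ that agree with $\phi$ outside $I$. All placement constraints lie on tree edges, which gives three properties.

* $N_\phi(I)$ depends only on the images of the tree neighbours of $I$ that lie outside $I$.
* $N_\phi(I)$ is monotone in $I$.
* $N_\phi$ is multiplicative over disjoint sets with no tree edge between them.

All these numbers can be computed by sorting, in time $\tilde O(|\mathcal P|)$.

Let $S_2$ be the set of vertices of $S$ with at least two children. The components of $S\setminus S_2$ are paths. List their vertices path by path, in order along each path. Then only consecutive entries of the list can be tree neighbours.

Scan this list for a given $\phi$. Take the shortest initial segment $I_1$ with $N_\phi(I_1)\ge D$ and skip one entry. Take the shortest following segment $I_2$ with $N_\phi(I_2)\ge D$, skip one entry, and continue. Stop after $K$ segments, or when the list ends.

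The sequence of segments found is the *type* of $\phi$. There are $O(1)$ types. Call $\phi$ *flexible* if $K$ segments were found, and *rigid* otherwise.

**Cells for flexible placements.** Fix a type $(I_1,\dots,I_K)$, and partition $\mathcal P$ into classes according to the images outside $I_1\cup\dots\cup I_K$. No tree edge joins two segments, so each class is a product $F_1\times\dots\times F_K$, where $F_j$ consists of the possible restrictions to $I_j$.

Within a class, whether the scan starting at the first entry of $I_j$ stops at its last entry depends only on the restriction to $I_j$. The placements of our type therefore form a subproduct $F'_1\times\dots\times F'_K$. If it is nonempty, then $|F_j|\ge D\ge r_j$ for all $j$.

Split each $F'_j$ into at most $\lceil|F_j|/r_j\rceil\le2|F_j|/r_j$ sets of size at most $r_j$. Doing so for all classes and types partitions the flexible placements into
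$$O\big(|\mathcal P|/(P_mg^3)\big)$$
boxes $U_1\times\dots\times U_K$, with $|U_j|\le r_j$.

A flexible cell is named by $v$, a placement $\phi'\in\mathcal P'$, a box, and a tuple $u\in U_1\times\dots\times U_m$. It contains the at most $g^3$ placements obtained by varying the last three coordinates.

Fix $\phi'$, the box and a weighting. Identify $U_{m+1},U_{m+2},U_{m+3}$ with subsets of $B$, and denote their elements by $a,b,c$. Every factor in the weighted count involves at most two motif vertices. We collect the factors as follows.

* $T(a,b,c)$ contains those that involve none of $I_1,\dots,I_m$.
* $F(u)$ contains those that involve some of $I_1,\dots,I_m$ and none of the last three segments.
* $x(a)$ contains those between $I_{m+1}$ and $I_1\cup\dots\cup I_m$.
* For $j\le m$, $y_j(b)$ contains those between $I_{m+2}$ and $I_j$, and $z_j(c)$ contains those between $I_{m+3}$ and $I_j$.

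Extend these functions by zero on unused elements of $B$. The weighted count of the cell is then $F(u)$ times the sum (3). The function $T$ is independent of $u$, and $y_j,z_j$ depend on $u$ only through $u_j$.

By Lemma 6, applied once per weighting, the hypotheses of Lemma 7 hold with $R=\tilde O(g^{23/16})$. We add an outer Grover search over $\phi'$ and the box. By (5), searching all flexible cells costs
$$\tilde O\left(\sqrt{\frac{d^{s-1}}{P_mg^3}}\cdot\sqrt{P_m}\;g^{23/16}\right)=\tilde O\big(d^{(s-1)/2}g^{-1/16}\big)=\tilde O(Q).$$

**The structure of rigid placements.** Fix a rigid type that occurs in $\mathcal P$. Let $Z$ consist of $S_2$, the last entry of each segment found, and the skipped entries. Then $|Z\setminus S_2|\le2K$.

The set $S\setminus Z$ is a union of at most $K$ segments of the list, with no tree edges between them. By the rule of the scan, each has $N_\phi<D$. Hence every $\phi$ of this type satisfies
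$$N_\phi(S\setminus Z)\le D^K=d^{s/200}. \tag{6}$$

Let $\Lambda$ be the number of tree leaves in $S$. Each leaf can be moved independently in exactly $d$ ways, so (6) gives $\Lambda\le2K+s/200$. We also have $|S_2|\le\Lambda$. Every path of $S\setminus S_2$ ends in a leaf or directly above a vertex of $S_2$, so there are at most $2\Lambda$ such paths.

Partition $S$ into *pieces*: the single vertices of $Z$, and the paths of $S\setminus Z$. Using $s\ge1000K$, the number of pieces is at most
$$3\Lambda+4K\le10K+3s/200\le s/40. \tag{7}$$

**Cells for rigid placements.** A rigid cell is named by $v$, a placement $\phi'\in\mathcal P'$ and a rigid type. It contains all pairs $(\phi,\phi')$ with $\phi$ of that type. Its weighted count has the form
$$W'(\phi')\sum_\phi W(\phi)\prod_{w\in S}x_w(\phi(w)),\qquad x_w(u)=\prod_{w'\in S'}\chi_{ww'}(u,\phi'(w')),$$
where $W$ depends only on $\phi$, and $W'$ only on $\phi'$.

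Let $\mathcal F$ consist of the vertices of $\phi'(S')$ and their neighbours in $G$, so that $|\mathcal F|=O(d)$. Outside $\mathcal F$, the function $x_w$ equals a constant $c_w\in\{0,1\}$. Thus $\bar x_w=x_w-c_w$ is supported on $\mathcal F$.

For a piece $\Pi$, expand $\prod_{w\in\Pi}(c_w+\bar x_w)$. Group the terms by the smallest subpath $J$ that contains all positions where $\bar x_w$ was chosen. This gives
$$\prod_{w\in\Pi}x_w=\sum_J\ \prod_{w\in\Pi\setminus J}c_w\prod_{w\in\partial J}\bar x_w\prod_{w\in J^\circ}x_w. \tag{8}$$
Here $J$ may be empty, $\partial J$ is its set of endpoints, and $J^\circ=J\setminus\partial J$.

Multiply (8) over all pieces. This produces $O(1)$ terms. For each term, we now write $J$, $\partial J$ and $J^\circ$ for the unions over the pieces. By (7), $|\partial J|\le s/20$.

During preprocessing, we consider every restriction $\eta=\phi|_J$ that occurs among placements of our type. We store the sum of $W(\phi)$ over the placements of that type with restriction $\eta$, and sort these records by $\eta|_{\partial J}$. This takes time $\tilde O(|\mathcal P|)$ and does not depend on $\phi'$.

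At most $d^{s/200}$ records have the same restriction to $\partial J$. To see this, fix a placement $\phi$ belonging to one of them. We have $J^\circ\subseteq S\setminus Z$, and all tree neighbours of $J^\circ$ lie in $J$. Substituting any of these records into $\phi$ therefore gives a placement that agrees with $\phi$ outside $J^\circ$. The bound follows from (6).

Given $\phi'$, only records with $\eta(\partial J)\subseteq\mathcal F$ contribute. We enumerate the $O(d^{s/20})$ maps $\partial J\to\mathcal F$, look up their records, and add their contributions. This evaluates the weighted count in time $\tilde O(d^{11s/200})$. Since $|S|\ge s/5$, Grover search over all rigid cells costs
$$\tilde O\big(d^{(s-1-|S|)/2+11s/200}\big)\le\tilde O\big(d^{(s-1)/2-9s/200}\big)\le\tilde O(Q).$$

The flexible and rigid cells partition the placements, and their definition does not depend on the weightings. Any cell can be listed by repeating the preprocessing of $\mathcal P$, in time $\tilde O(Q)$. ∎

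### 6.4 Constructing a sparsifier of the motif graph

We now sample whole cells according to their importance. The importance of a cell can be read off from its weighted counts, wherever the anchor nodes lie in the motif.

**Lemma 9 (Sparsification from cells).** *Given a cell system of cost $Q\ge1$, we can compute an $\epsilon$-sparsifier of $\mathcal G$ in time $\tilde O(n+\sqrt{n\mu}\,Q)$, with probability at least $2/3$.*

*Proof.* For a cell $C$, define
$$L_C=\sum_{\phi\in C}\chi(\phi)\sum_{\{w,w'\}\subseteq V_A}(e_{\phi(w)}-e_{\phi(w')})(e_{\phi(w)}-e_{\phi(w')})^T.$$
Then $L:=\sum_CL_C=\sigma_M\mathcal L$, so it suffices to sparsify $L$.

**Few instances.** Use the all-ones weighting to mark the cells that contain an assignment. At most $\min\{n,\sigma_M\mathcal M\}$ root images have a marked cell. Grover search over $V$ lists them in time $\tilde O(\sqrt{n\mu}\,Q)$.

For these roots, find marked cells one at a time, excluding the names already found. Stop once $n$ cells have been found. This takes time $\tilde O(\mu Q)$. If there are fewer than $n$ marked cells, list their placements, construct $L$ exactly, and sparsify it classically. Otherwise $\mu=\Omega(n)$, and we may spend time $\tilde O(nQ)$ on the procedure below.

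**Successive approximations.** Put $\delta=\epsilon/2$, $\theta_0=s^2n^s/\delta$ and $\theta_i=2^{-i}\theta_0$. We construct reweighted subgraphs of $\mathcal G$ with $\tilde O(n)$ edges whose Laplacians satisfy
$$(1-\delta)(L+\theta_i\mathrm{Id})\preceq L_i+\theta_i\mathrm{Id}\preceq(1+\delta)(L+\theta_i\mathrm{Id}). \tag{9}$$
Since $\|L\|\le s^2n^s$, we can start with $L_0=0$.

Suppose $L_i$ is known, and put $X=L+\theta_{i+1}\mathrm{Id}$. By (9), $L_i+\theta_i\mathrm{Id}$ approximates $X$ within a constant factor. Add a vertex to the graph of $L_i$, joined to every other vertex with weight $\theta_i$. The effective resistance between $u,u'\in V$ in this graph is
$$(e_u-e_{u'})^T(L_i+\theta_i\mathrm{Id})^{-1}(e_u-e_{u'}).$$
In time $\tilde O(n)$, after rescaling, we therefore obtain vectors $\xi_u$ such that
$$1\le\frac{\|\xi_u-\xi_{u'}\|^2}{(e_u-e_{u'})^TX^{-1}(e_u-e_{u'})}\le O(1)\qquad(u\ne u').$$
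The denominators lie between $n^{-O(1)}$ and $n^{O(1)}$, so fixed-point coordinates with $O(\log n)$ bits suffice. Define
$$\tau_C=\sum_{\phi\in C}\chi(\phi)\sum_{\{w,w'\}\subseteq V_A}\|\xi_{\phi(w)}-\xi_{\phi(w')}\|^2.$$
Then
$$\operatorname{tr}(X^{-1}L_C)\le\tau_C,\qquad\sum_C\tau_C=O(\operatorname{tr}(X^{-1}L))=O(n). \tag{10}$$
Expanding the squares and clearing denominators expresses $\tau_C$ as a linear combination of $O(\log n)$ weighted counts.

**Sampling cells.** Using a fresh random string indexed by cell names, mark each cell independently with probability $p_C=\min\{1,\alpha\tau_C\}$. Here $\alpha=\Theta(\delta^{-2}\log n)$ is a sufficiently large integer. By (10) and the Chernoff bound, $\tilde O(n)$ cells are marked with high probability. Searching root by root finds and lists them all in time $\tilde O(nQ)$. Put
$$L'=\sum_{C\text{ marked}}L_C/p_C.$$

Cells with $p_C\in\{0,1\}$ contribute no error. For every other cell, (10) gives
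$$\|X^{-1/2}L_CX^{-1/2}\|/p_C\le1/\alpha.$$
Matrix concentration shows that, with probability $1-O(1/n)$,
$$-\tfrac\delta3X\preceq L'-L\preceq\tfrac\delta3X.$$
Let $L_{i+1}$ be a classical $(\delta/3)$-sparsifier of $L'$, computed in time $\tilde O(nQ)$. Since $(1+\delta/3)^2\le1+\delta$ and $(1-\delta/3)^2\ge1-\delta$, it satisfies (9).

**Removing the regularizer.** After $O(\log n)$ rounds we have $\theta_i\le n^{-2}$. The graph of $L$ has integer weights, so its nonzero eigenvalues are at least $n^{-2}$. On $(\ker L)^\perp$, inequality (9) thus gives
$$-2\delta L\preceq L_i-L\preceq2\delta L.$$
Every edge of $L_i$ is an edge of $L$, so $L_i$ vanishes on $\ker L$. The inequality therefore holds on the whole space, and $L_i/\sigma_M$ satisfies (1).

We abort the sampling procedure if it exceeds its $\tilde O(nQ)$ budget, and simulate its random strings as in Section 6.1. The total failure probability is $O(\log n/n)$. Graphs of bounded size are handled exactly. ∎

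### 6.5 Proofs of the main results

*Proof of Theorem 1.* Preprocess $G$ in time $\tilde O(nd)$, and apply Lemma 9 to the cell system of Lemma 8. Spectral clustering on the resulting sparsifier adds time $\tilde O(n+T_{k\text{-means}})$. The second bound follows from $\mu\le n$. ∎

*Proof of Corollary 2.* Take $M=K_s$, and pad the lists to length $d=n-1$. Mark the cells with positive count under the all-ones weighting. Grover search over root images, with Lemma 8 as the test, takes total time
$$\tilde O\big(n^2+\sqrt n\cdot n^{(s-1)/2-\gamma s}\big)=\tilde O\big(n^{(1/2-\gamma)s}\big).\qquad∎$$

*Proof of Proposition 3.* Apply Lemma 9 with single placements as cells. Every table is then written classically. ∎

## 7 Clustering on an approximate graph

Cade et al. observe that (1) does not imply the analogous matrix inequality for normalized Laplacians [CLN23, Section 7.2]. The following standard argument shows that the clustering objectives and the normalized spectrum are nevertheless preserved.

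**Lemma 10.** *Suppose (1) holds, and put $\kappa=(1+\epsilon)/(1-\epsilon)$. The two graphs have the same isolated vertices. After these are removed, the ratio cut and conductance of every partition agree within a factor $\kappa$. So do the $i$-th eigenvalues of the two normalized Laplacians, for every $i$.*

*Proof.* Applying (1) to $e_u$ shows that the degree matrices satisfy $(1-\epsilon)\mathcal D\preceq\tilde{\mathcal D}\preceq(1+\epsilon)\mathcal D$. Hence isolated vertices coincide, and volumes agree within factors $1\pm\epsilon$. Applying (1) to indicator vectors gives the same bound for cuts. This proves the claims about partitions.

The normalized eigenvalues are the min–max values of the quotient $x^T\mathcal Lx/x^T\mathcal Dx$. For every $x\ne0$, this quotient changes by a factor of at most $\kappa$. ∎

For motifs with two or three anchors, conductance in $\mathcal G$ equals motif conductance [BGL16]. A partition within a factor $\beta$ of the optimal conductance on our sparsifier is then within a factor $\kappa^2\beta$ of the optimal motif conductance.

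## 8 Conclusion

We have shown that, for all sufficiently large motifs, quantum motif clustering is polynomially faster than unstructured search over candidate instances. The gain comes from an exact counting identity whose tables can be shared across a nested search.

Two questions remain. Our threshold $s_0$ is about $2^{42}$ and $\gamma$ is extremely small, so it is open whether a similar gain is possible for motifs of practical size. It is also open whether the gain survives when the memory can only be written classically.
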